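# Grothendieck's Constant and the Sharp Convergence Threshold of Modulus-Based Block Multisplitting Methods for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Zhang and Zuo [Journal of Applied Analysis and Computation, 2020, 10, 1267–1281] stated that their global relaxed modulus-based block multisplitting method converges whenever the block Jacobi radius $\mu$ of the system matrix is less than $1$. We determine how large $\mu$ may be when the diagonal blocks are nonsingular M-matrices, the block norms are absolute, and $\Omega$ is the diagonal of the system matrix. For non-overlapping multisplittings with $0<\omega\le1$, $0<2\alpha_k\omega\le1+\alpha_k$ and $0\le\beta_k\le1$, we prove global convergence if $\mu<1/K_G\approx0.56$, where $K_G$ is the real Grothendieck constant. This bound cannot be improved. For every $\mu_0>1/K_G$, every sufficiently large number of blocks, and any relaxation parameters and blockwise multisplitting, overlapping or not, we construct a uniquely solvable problem with $\mu<\mu_0$ on which the method cycles. For local convergence at a nondegenerate solution, the corresponding sharp bound is $1/\sqrt2$.

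**Keywords** Modulus-based method, linear complementarity problem, block multisplitting, block H-matrix, Grothendieck's constant.

**MSC(2020)** 65F10, 90C33, 46B42.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0. \tag{1.1}$$

Such problems occur in quadratic programming, game theory and free boundary problems [3]. Bai [1] solved (1.1) by splitting an equivalent modulus equation, and Bai and Zhang [2] introduced the multisplitting version. For point $H_+$-matrices, the admissible parameters were subsequently studied and enlarged in [4, 5, 14]. These results apply whenever the Jacobi radius of the comparison matrix is less than $1$. Li, Wang and Sun [9] and Zhang, Zhang and Zuo [15] replaced the moduli of entries by norms of blocks. They stated convergence for block H-matrices, that is, under the condition $\mu(A)<1$ on the block Jacobi radius.

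In this paper we find the constant that must replace $1$. We keep the requirement of [15] that $\Omega$ be the diagonal of $A$ and dominate its block diagonal part. Together with unique solvability for all $q$, this forces the diagonal blocks to be nonsingular M-matrices. We take absolute block norms, since otherwise no positive bound on $\mu(A)$ ensures even unique solvability (Remark 4.2). Block diagonal dominance with such blocks and norms goes back to Feingold and Varga [6]. In this class, $\mu(A)<1$ gives a unique solution, and we prove the following.

1. For non-overlapping multisplittings with parameters in the range (3.3), the method converges globally if $\mu(A)<1/K_G$. It converges locally at a nondegenerate solution if $\mu(A)<1/\sqrt2$.
2. Neither constant can be increased uniformly in the number of blocks, for any choice of relaxation parameters and blockwise multisplitting. In particular, Theorem 4.4 of [15] is false as stated.

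The bounds $1.773\le K_G\le1.7799$ of [7] give $0.561<1/K_G<0.565$. Our proofs do not use these values.

The first result combines Krivine's lattice form of Grothendieck's inequality with an energy estimate of Zames–Falb type [13]. The main work is the second result. A bidiagonal M-matrix block acts on slowly oscillating iterates as a time delay, and delays can align phases, as in the necessity part of the small-gain theorem [16]. With one frequency this gains a factor $\sqrt2$ per block. With many frequencies, a tree of such blocks gains almost $K_G$ per block. The tree merges the frequencies, so it cannot feed itself linearly. We use the modulus to regenerate its inputs, at a cost independent of the depth of the tree.

Section 2 contains the notation and the lemmas. Section 3 describes the method. Section 4 proves the convergence theorem and its sharpness.

## 2. Notations and Lemmas

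Inequalities, $|x|$ and $x^+=\max(x,0)$ are understood componentwise. A norm is *absolute* if $\||x|\|=\|x\|$; equivalently, $|x|\le|y|$ implies $\|x\|\le\|y\|$. Matrix norms are the induced norms on real spaces. For a matrix $Y$, we write $|Y|_2$ for the vector of Euclidean norms of its rows.

The constant $K_G$ is the least $K$ such that

$$\sum_{i,j}a_{ij}\langle v_i,w_j\rangle\le K\|(a_{ij})\|_{\infty\to1} \tag{2.1}$$

for all real matrices $(a_{ij})$ and all vectors $v_i,w_j$ in the unit ball of a Euclidean space. For vectors in a plane, the least constant is $\sqrt2$ [8].

**Definition 2.1.** Let $A=(A_{ij})_{i,j=1}^p$ be a block matrix with nonsingular diagonal blocks, and give each block space $\mathbb R^{n_i}$ an absolute norm. Put
$$J_{ii}=0,\qquad J_{ij}=\|A_{ii}^{-1}\|\,\|A_{ij}\|\quad(i\ne j),\qquad \mu(A)=\rho(J).$$
We write $A\in\mathcal H$ if every $A_{ii}$ is a nonsingular M-matrix and $\mu(A)<1$.

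The number $\mu(A)$ is $\mu_1(A)$ in [15]. Throughout, $\Omega$ is the point diagonal of $A$, and
$$D=\operatorname{diag}(A_{11},\dots,A_{pp}),\qquad B=D-A,\qquad C=\Omega-D\ge0.$$
The diagonal blocks of $\Omega$ and $C$ are $\Omega_i$ and $C_i$. For a block vector, $[x]=(\|x_1\|,\dots,\|x_p\|)^T$.

**Lemma 2.2.** *If $A\in\mathcal H$, then LCP$(q,A)$ has a unique solution for every $q$.*

**Proof.** Suppose that all componentwise products of $x$ and $Ax$ are nonpositive. Then $\Omega|x|\le C|x|+|Bx|$, so $|x|\le D^{-1}|Bx|$ and $[x]\le J[x]$. Hence $x=0$. Thus $A$ is a P-matrix, which gives the assertion [3]. ∎

**Lemma 2.3** ([8, 11]). *Let the real matrix $F$ act between two spaces with absolute norms. For every real matrix $Y$ of compatible size,*
$$\big\||FY|_2\big\|\le K\|F\|\,\big\||Y|_2\big\|$$
*with $K=K_G$. One may take $K=\sqrt2$ if $\operatorname{rank}(FY)\le2$, and $K=1$ if both norms are $\ell_s$ norms with the same $s\in[1,\infty]$.*

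**Proof.** Choose $w\ge0$ of dual norm at most $1$ with $w^T|FY|_2=\||FY|_2\|$. Since the norms are absolute, the matrix $a_{ij}=w_iF_{ij}(|Y|_2)_j$ has $\infty\to1$ norm at most $\|F\|\,\||Y|_2\|$. Apply (2.1) to the normalized rows of $FY$ and $Y$. If $\operatorname{rank}(FY)\le2$, first project the latter onto the row space of $FY$. The last assertion is the Marcinkiewicz–Zygmund inequality [11, Section 2]. ∎

**Lemma 2.4.** *Let $\phi:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz, with $\phi(0)=0$. Let $a\ge1$ and $0\le b\le a-\frac12$. For a real sequence $(e_m)$, put $\Delta_m=e_{m+1}-e_m$. Then, for every $N$,*
$$\max\Big\{\sum_{m<N}e_m^2,\ \sum_{m<N}(\phi(e_m)+b\Delta_m)^2\Big\}\le\sum_{m<N}(e_m+a\Delta_m)^2+ae_0^2.$$

**Proof.** Write $e=e_m$, $e'=e_{m+1}$, $\Delta=e'-e$ and $y=e+a\Delta$. The identity
$$y^2=e^2+a(e'^2-e^2)+(a^2-a)\Delta^2$$
bounds the first sum, and hence the second when $b=0$. By convexity in $b$, it remains to treat $b=a-\frac12$.

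Put $t=a-1$, $g=\phi(e)+\Delta/2$ and $\Phi(e)=\int_0^e\phi$. Since $|2\phi(e)-e|\le|e|$, we have $g^2\le(e^2+e'^2)/2$. Since $\Phi$ is convex, $\phi(e)\Delta\le\Phi(e')-\Phi(e)$. Therefore
$$(\phi(e)+b\Delta)^2-y^2=g^2-e'^2+2t\phi(e)\Delta-t(e'^2-e^2)\le V(e)-V(e'),$$
where $V(e)=(t+\frac12)e^2-2t\Phi(e)$ satisfies $0\le V(e)\le ae^2$. Sum over $m$. ∎

For a multilinear polynomial $P=\sum_S\hat P(S)X_S$, where $X_S=\prod_{\theta\in S}X_\theta$, the *influence* of the variable $\theta$ is $\sum_{S\ni\theta}\hat P(S)^2$.

**Lemma 2.5** ([10, Theorem 2.1]). *Fix $d\ge1$, $\epsilon>0$ and a finitely supported distribution with mean $0$ and variance $1$. There is $\tau>0$, independent of $N$, with the following property. Let $\xi_1,\dots,\xi_N$ be independent with this distribution, and let $G$ be a standard Gaussian vector. If $P$ is multilinear of degree at most $d$, $\sum_S\hat P(S)^2\le1$, and all its influences are at most $\tau$, then*
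$$|\mathbb E\psi(P(\xi))-\mathbb E\psi(P(G))|\le\epsilon$$
*for every $1$-Lipschitz function $\psi$.*

In [10] this is stated for distribution functions, when $P$ has variance $1$. The present form follows by normalizing $P$, integrating, and bounding the tails by Chebyshev's inequality. The case of variance at most $\epsilon^2/4$ is trivial.

The next lemma says that $K_G$ is also the best constant in the bound for the $2$-summing norm of an operator from $\ell_\infty$ to $\ell_1$ by its norm. The Gaussian operator and the use of invariance in its proof come from Raghavendra and Steurer [12]. We add an average over widely separated biases, which suppresses the influential variables.

**Lemma 2.6.** *For every $0<\kappa<K_G$ there are a real matrix $M$ and vectors $u_1,\dots,u_N$ such that*
$$\|M\|_{\infty\to1}\le1,\qquad \|Mu_\theta\|_1=\kappa\ \text{ for all }\theta,\qquad \sum_{\theta=1}^Nu_\theta(j)^2\le N\ \text{ for every coordinate }j.$$

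**Proof.** Take $\kappa<\kappa'<K_G$. Choose $(a_{ij})$ with $\|(a_{ij})\|_{\infty\to1}\le1$ and unit vectors $v_i,w_j$ such that $c_1>\kappa'$, where
$$c_h=\sum_{i,j}a_{ij}\langle v_i,w_j\rangle^h.$$
Put $\Gamma=\sum|a_{ij}|$, so that $|c_h|\le\Gamma$. Fix $\eta\in(0,1)$ with $\eta c_1>\kappa'$, and $\epsilon>0$ with $\kappa(1+\epsilon)(1+5\Gamma\epsilon)\le\kappa'$. Fix positive integers $d,s_0$ with $\eta^d\le\epsilon$ and $s_0\ge\epsilon^{-2}$. The bounds in Steps 1–3 hold for every $N$.

*Step 1: a Gaussian operator.* On $\mathbb R^N$ with Gaussian measure, let
$$U_\varrho f(x)=\mathbb Ef\big(\varrho x+\sqrt{1-\varrho^2}\,G\big),\qquad \mathcal M=\sum_{i,j}a_{ij}U_{\langle v_i,w_j\rangle}.$$
Then $\mathcal MX_S=c_{|S|}X_S$ and $\|\mathcal Mf\|_{L^1}\le\Gamma\|f\|_{L^1}$. If $Z$ is a standard Gaussian matrix with $N$ rows, then
$$\mathbb E[g\,\mathcal Mf]=\mathbb E\sum_{i,j}a_{ij}\,g(Zv_i)f(Zw_j).$$
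Hence also $\|\mathcal Mf\|_{L^1}\le\|f\|_{L^\infty}$.

*Step 2: one bias.* For $0<\delta\le\frac12$, let $\xi_1,\dots,\xi_N$ be independent, equal to $\sqrt{(1-\delta)/\delta}$ with probability $\delta$ and to $-\sqrt{\delta/(1-\delta)}$ otherwise. Every function of $\xi$ has an orthonormal expansion $f=\sum_S\hat f(S)\xi_S$. For $\sigma$ uniform on $\{\pm1\}^N$, define
$$R_\delta f(\sigma)=\sum_{|S|\le d}\eta^{|S|}c_{|S|}\hat f(S)\sigma_S,\qquad I_\theta(f)=\sum_{S\ni\theta,\ |S|\le d}\hat f(S)^2.$$
Clearly $\|R_\delta f\|_{L^2}\le\Gamma\|f\|_{L^2}$. Let $\tau(\delta)$ satisfy Lemma 2.5 for both $\xi$ and $\sigma$. We claim that

$$|f|\le1\ \text{ and }\ \max_\theta I_\theta(f)\le\tau(\delta)\quad\Longrightarrow\quad\|R_\delta f\|_{L^1}\le1+3\Gamma\epsilon. \tag{2.2}$$

Put $P=\sum_{|S|\le d}\eta^{|S|}\hat f(S)X_S$. At $X=\xi$, the untruncated sum is the average of $f$ obtained by resampling each variable with probability $1-\eta$, so it lies in $[-1,1]$. The discarded terms have $L^2$ norm at most $\epsilon$. Lemma 2.5 therefore gives
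$$\mathbb E\operatorname{dist}(P(G),[-1,1])\le2\epsilon.$$
Splitting $P$ into its truncation to $[-1,1]$ and a remainder, Step 1 gives $\mathbb E|\mathcal MP(G)|\le1+2\Gamma\epsilon$. Since $R_\delta f=\mathcal MP(\sigma)$, Lemma 2.5 applied to $\mathcal MP/\Gamma$ proves (2.2).

*Step 3: many biases.* Choose $\delta_1>\dots>\delta_{s_0}$ successively so that
$$4d\,\delta_{s'}/\tau(\delta_s)\le\epsilon^4\qquad(s<s').$$
For $f=(f_1,\dots,f_{s_0})$, where $f_s$ is defined on the space with bias $\delta_s$, put $Rf=s_0^{-1}\sum_sR_{\delta_s}f_s$.

Suppose that all $|f_s|\le1$. The set $\mathcal I_s=\{\theta:I_\theta(f_s)>\tau(\delta_s)\}$ has at most $d/\tau(\delta_s)$ elements. Let $f_s'$ be the average of $f_s$ over the variables in $\mathcal I_s$. Then (2.2) applies to $f_s'$. The remainder $g_s=R_{\delta_s}(f_s-f_s')$ has $L^2$ norm at most $\Gamma$ and involves only sets $S$ that meet $\mathcal I_s$.

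For every $\theta$,
$$\sum_{S\ni\theta}\hat f_{s'}(S)^2=\mathbb E\operatorname{Var}_{\xi_\theta}f_{s'}\le4\delta_{s'}.$$
Consequently, for $s<s'$,
$$|\mathbb E\,g_sg_{s'}|\le\Gamma^2(4\delta_{s'}|\mathcal I_s|)^{1/2}\le\Gamma^2\epsilon^2.$$
Thus $\|s_0^{-1}\sum_sg_s\|_{L^2}^2\le2\Gamma^2\epsilon^2$, and $\|Rf\|_{L^1}\le1+5\Gamma\epsilon$.

*Step 4: the vectors.* On each of the $s_0$ spaces, let $\tilde u_\theta=\xi_\theta$ where $\sum_i\xi_i^2\le(1+\epsilon)^2N$, and $\tilde u_\theta=0$ elsewhere. By the law of large numbers, $\|\tilde u_\theta-\xi_\theta\|_{L^2}\to0$ as $N\to\infty$, uniformly in $\theta$. Since $R_\delta\xi_\theta=\eta c_1\sigma_\theta$, we have $\|R\tilde u_\theta\|_{L^1}\ge\kappa'$ for large $N$.

Let $M$ be the matrix of $2^{-N}R/(1+5\Gamma\epsilon)$, with columns indexed by the pairs $(s,\xi)$ and rows by $\sigma$. Take $u_\theta=\tilde u_\theta/(1+\epsilon)$, scaled down if necessary to make $\|Mu_\theta\|_1=\kappa$. ∎

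We next describe the closed circuits that will become periodic orbits.

**Definition 2.7.** A *signal* is a real trigonometric polynomial with mean zero on a torus $(\mathbb R/2\pi\mathbb Z)^r$. A *gate* maps a vector $f$ of signals to the signal
$$\sum_i\mathcal S_i(Mf)_i,$$
where $\|M\|_{\infty\to1}\le1$ and the $\mathcal S_i$ are translations of the torus. A *loop of depth $h$ and cost $c$* consists of finite vectors of signals $f^0,\dots,f^h$ with two properties.

1. For $1\le j\le h$, each component of $f^j$ is the output of a gate applied to $f^{j-1}$.
2. Each component of $f^0$ equals, up to an additive constant,
$$\sum_i\int|(Mf^h)_i-b|\,d\Pi_i(b). \tag{2.3}$$
Here $\|M\|_{\infty\to1}\le c$ and the $\Pi_i$ are compactly supported probability measures. Both may depend on the component.

**Lemma 2.8.** *Let $h\ge2$.*

*(i) For every $0<\kappa<K_G$ there is a loop of depth $h$ and cost $8\kappa^{1-h}$.*

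*(ii) There is a loop of depth $h$ and cost $2^{-h/2}$ in which each $f^j$ has two components, and each $\Pi_i$ is a point mass outside the range of $(Mf^h)_i$.*

*In both cases $f^0$ has a component $\cos(\mathbf k\cdot t)$ with $\mathbf k\ne0$.*

**Proof.** (i) Take $M$ and $u_1,\dots,u_N$ from Lemma 2.6. Put $\Theta=\{1,\dots,N\}^{h-1}$ and
$$\mathcal K=\{\pm1,\pm2\}\times\{-2,\dots,2\}^{\Theta},\qquad f^0=(\cos(\mathbf k\cdot t))_{\mathbf k\in\mathcal K}.$$
Let $\mathcal P_j$ be the set of signals obtainable from $f^0$ by $j$ layers of gates. For $j\ge1$ this set is translation invariant.

*Step 1: amplification.* Let $(\mathbf k_\theta)_{\theta\in\Theta}$ be a linearly independent family in $\mathcal K$, and put $\chi_\theta=\cos(\mathbf k_\theta\cdot t)$. A translation can shift the phases of the $\chi_\theta$ independently. In particular, it can multiply them by arbitrary signs. We claim that, for $0\le j\le h-1$,

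$$\sum_\theta a(\theta)\chi_\theta\in\mathcal P_{j+1}\quad\text{if }\|a\|_2\le\kappa^j\text{ and }a\text{ does not depend on }\theta_1,\dots,\theta_j. \tag{2.4}$$

For $j=0$, use the matrix with entries $2^{-|\Theta|}\sigma_\theta a(\theta)$, whose rows are indexed by $\sigma\in\{\pm1\}^\Theta$. Its $\infty\to1$ norm is at most $\|a\|_2$. Translate row $\sigma$ so as to cancel the signs $\sigma_\theta$, and sum the rows.

For $j\ge1$, associate with each column $c$ of $M$ the coefficients
$$a_c(\theta)=\kappa^{-1}a(\theta)u_{\theta_j}(c).$$
They do not depend on $\theta_1,\dots,\theta_{j-1}$, and
$$\|a_c\|_2^2=\kappa^{-2}\|a\|_2^2\cdot\frac1N\sum_{i=1}^Nu_i(c)^2\le\kappa^{2(j-1)}.$$
By induction, the corresponding signals lie in $\mathcal P_j$. Apply $M$ to them. Row $i$ has the coefficients $\kappa^{-1}a(\theta)(Mu_{\theta_j})_i$, and a translation changes these to $\kappa^{-1}a(\theta)|(Mu_{\theta_j})_i|$. Summing over $i$ gives $a(\theta)$. This proves (2.4).

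*Step 2: separation.* By (2.4) and translation invariance, $\mathcal P_h$ contains all the signals
$$g_\sigma=\kappa^{h-1}|\Theta|^{-1/2}\sum_\theta\sigma_\theta\chi_\theta,\qquad\sigma\in\{\pm1\}^\Theta.$$
Averaging over $\sigma$, we get
$$\chi_\theta/|\Theta|=\kappa^{1-h}|\Theta|^{-1/2}\,\mathbb E_\sigma[\sigma_\theta g_\sigma].$$
By the Cauchy–Schwarz and Bessel inequalities, this linear map from $(g_\sigma)_\sigma$ to $(\chi_\theta/|\Theta|)_\theta$ has $\infty\to1$ norm at most $\kappa^{1-h}$. After a translation, the same holds with sines in place of cosines.

*Step 3: regeneration.* Write a given $\mathbf k\in\mathcal K$ as $\mathbf k'-\mathbf k''$, with $\mathbf k',\mathbf k''\in\{\pm1,\pm2\}\times\{-1,0,1\}^\Theta$. Let $\mathbf e_\theta$ be the coordinate vectors indexed by $\Theta$, and put
$$\mathbf k'_\theta=\mathbf k'+\mathbf e_\theta,\qquad \mathbf k''_\theta=\mathbf k''+\mathbf e_\theta.$$
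Both families lie in $\mathcal K$. Each is linearly independent, because the first coordinate forces the coefficients of any linear relation to sum to zero. The signals
$$y_\theta=\cos(\mathbf k'_\theta\cdot t)+\cos(\mathbf k''_\theta\cdot t),\qquad \tilde y_\theta=\sin(\mathbf k'_\theta\cdot t)+\sin(\mathbf k''_\theta\cdot t)$$
take values in $[-2,2]$ and satisfy $y_\theta^2+\tilde y_\theta^2=2+2\cos(\mathbf k\cdot t)$.

Four applications of Step 2 give the $2|\Theta|$ signals $2y_\theta/|\Theta|$ and $2\tilde y_\theta/|\Theta|$ from elements of $\mathcal P_h$, through a matrix of norm at most $8\kappa^{1-h}$. Let every $\Pi_i$ be uniform on $[-4/|\Theta|,4/|\Theta|]$. For $|y|\le2$,
$$\int\Big|\frac{2y}{|\Theta|}-b\Big|\,d\Pi_i(b)=\frac2{|\Theta|}\Big(\frac{y^2}4+1\Big).$$
Thus (2.3) equals $5+\cos(\mathbf k\cdot t)$. Only finitely many gates have been used, and their outputs form $f^1,\dots,f^h$.

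(ii) Take $r=1$ and $f^j=2^{j/2}(\cos t,\sin t)^T$. The matrix $\frac12\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ has $\infty\to1$ norm $1$ and maps $f^j$ to two sinusoids of amplitude $2^{(j-1)/2}$. Translating them to a common phase and adding gives either component of $f^{j+1}$. Finally, $f^0+2=|2^{-h/2}f^h+2|$ componentwise. ∎

## 3. GRMSBMMAOR methods

We specify the data of the method independently of the matrix.

**Definition 3.1.** A *scheme on $p$ blocks* consists of an integer $l\ge1$ and the following numbers, for $1\le k\le l$:

- parameters $\omega>0$, $\alpha_k>0$ and $\beta_k\in\mathbb R$;
- weights $w_{ki}\ge0$ with $\sum_kw_{ki}=1$, for $1\le i\le p$;
- fractions $\tau_{kij}\in[0,1]$, with $\tau_{kij}=0$ for $i\le j$.

It defines the blockwise triangular multisplitting
$$E_k=\operatorname{diag}(w_{k1}I,\dots,w_{kp}I),\qquad (L_k)_{ij}=\tau_{kij}B_{ij},\qquad U_k=B-L_k.$$

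These splittings satisfy the compatibility condition $\|(L_k)_{ij}\|+\|(U_k)_{ij}\|=\|A_{ij}\|$, $i\ne j$, required in [15].

**Method 3.1** (The GRMSBMMAOR method [15]). Fix $\gamma>0$ and $x^{(0)}\in\mathbb R^n$. For $m=0,1,\dots$, solve
$$(\alpha_k\Omega+D-\beta_kL_k)x^{(m,k)}=\big[(1-\alpha_k)D+(\alpha_k-\beta_k)L_k+\alpha_kU_k\big]x^{(m)}+\alpha_k\big[(\Omega-A)|x^{(m)}|-\gamma q\big]$$
for $k=1,\dots,l$. Then set
$$x^{(m+1)}=\omega\sum_kE_kx^{(m,k)}+(1-\omega)x^{(m)},\qquad z^{(m+1)}=2(x^{(m+1)})^+/\gamma.$$

Define
$$F(x)=\Omega x-(C+B)x^++\gamma q/2. \tag{3.1}$$
In terms of $d^k=x^{(m,k)}-x^{(m)}$, the method reads
$$(\alpha_k\Omega+D-\beta_kL_k)d^k=-2\alpha_kF(x^{(m)}),\qquad x^{(m+1)}-x^{(m)}=\omega\sum_kE_kd^k. \tag{3.2}$$
The zeros of $F$ correspond bijectively to the solutions of (1.1) [1]. For $A\in\mathcal H$, we denote the zero by $x_*$ and the solution by $z_*=2x_*^+/\gamma$. The solution is *nondegenerate* if $z_*+Az_*+q>0$, that is, if $x_*$ has no zero entry.

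A scheme is *non-overlapping* if all $w_{ki}\in\{0,1\}$ and $\tau_{kij}=0$ unless $w_{ki}=w_{kj}=1$. It is *regular* if it is non-overlapping and
$$0<\omega\le1,\qquad 2\alpha_k\omega\le1+\alpha_k,\qquad 0\le\beta_k\le1\qquad(k=1,\dots,l). \tag{3.3}$$

**Remark 3.1.** Every scheme with $l=1$ is non-overlapping. The range (3.3) contains the Jacobi and Gauss–Seidel parameters. It also contains the range $0<\beta_k\le\alpha_k\le1$ of [15] when $\omega\le1$.

## 4. Convergence analysis

Theorem 4.4 of [15], with $P=Q=I$ and $H=A$, asserts global convergence for every $A\in\mathcal H$ over a parameter range that includes $0<\beta_k\le\alpha_k\le1$, $\omega=1$. The result of [9], as quoted in [15, Theorem 4.2], asserts the same for common parameters. The proof in [15] uses an identity for $[\Omega-H]$ that amounts to
$$\|\Omega_i-A_{ii}\|=\|\Omega_i^{-1}\|^{-1}-\|A_{ii}^{-1}\|^{-1}.$$
This holds for scalar blocks but not in general. The next two theorems give the correct bounds.

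**Theorem 4.1.** *Let $A\in\mathcal H$, and let the scheme be regular.*

*(i) If $K_G\,\mu(A)<1$, then $x^{(m)}\to x_*$ R-linearly for every $q$ and $x^{(0)}$. The constant $K_G$ may be replaced by $\sqrt2$ if all off-diagonal blocks have rank at most $2$, and by $1$ if all blocks carry the $\ell_s$ norm for one $s\in[1,\infty]$.*

*(ii) If $\sqrt2\,\mu(A)<1$ and the solution is nondegenerate, then $x^{(m)}\to x_*$ R-linearly for all $x^{(0)}$ near $x_*$.*

**Proof.** Put $e^m=x^{(m)}-x_*$, $u^m=(x^{(m)})^+-x_*^+$ and $\Delta^m=e^{m+1}-e^m$. For a block $i$, let $k$ be the index with $w_{ki}=1$. Since the scheme is non-overlapping, block row $i$ of (3.2) gives
$$\Omega_i(e_i^m+a_i\Delta_i^m)=C_i(u_i^m+c_i\Delta_i^m)+\sum_{j\ne i}B_{ij}(u_j^m+b_{ij}\Delta_j^m), \tag{4.1}$$
where
$$a_i=\frac{1+\alpha_k}{2\alpha_k\omega},\qquad c_i=\frac1{2\alpha_k\omega},\qquad b_{ij}=\beta_k\tau_{kij}c_i.$$
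If $b_{ij}\ne0$, then $a_j=a_i$. Hence (3.3) gives
$$a_i\ge1,\qquad 0\le c_i\le a_i-\tfrac12,\qquad 0\le b_{ij}\le a_j-\tfrac12.$$

*Case 1: global convergence.* Let $Y_i$ be the matrix with columns $e_i^m+a_i\Delta_i^m$, $0\le m<N$, and put
$$\xi_i=|Y_i|_2+\sqrt{a_i}\,|e_i^0|.$$
Let $H_{ij}$ have the columns $u_j^m+b_{ij}\Delta_j^m$. Each entry of $u^m$ is a function of the corresponding entry of $e^m$, of the kind allowed in Lemma 2.4. That lemma gives $|H_{ij}|_2\le\xi_j$. It also bounds by $\xi_i$ the row norms of the matrices with columns $u_i^m+c_i\Delta_i^m$ and $e_i^m$.

Taking row norms in (4.1) and using $\Omega_i-C_i=A_{ii}$, we obtain
$$A_{ii}\xi_i\le\sum_{j\ne i}|B_{ij}H_{ij}|_2+\sqrt{a_i}\,\Omega_i|e_i^0|.$$
Multiply by $A_{ii}^{-1}\ge0$ and apply Lemma 2.3, with the appropriate $K$. Then
$$[\xi]\le KJ[\xi]+c'\|e^0\|_2(1,\dots,1)^T,$$
where $c'$ depends on neither $N$ nor $e^0$. Since $K\rho(J)<1$, it follows that $\sum_{m\ge0}\|e^m\|_2^2\le c''\|e^0\|_2^2$ for a constant $c''$.

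Restarting at step $m$ shows that the tails $\Sigma_m=\sum_{j\ge m}\|e^j\|_2^2$ satisfy $\Sigma_m\le c''(\Sigma_m-\Sigma_{m+1})$. They therefore decrease geometrically.

*Case 2: local convergence.* Near $x_*$ we have $u^m=Se^m$ for a fixed diagonal matrix $S$ with entries $0$ or $1$. Thus the error iteration is linear. Suppose that it has an eigenpair $(\lambda,e)$ with $|\lambda|\ge1$. For $a\ge1$, $0\le b\le a-\frac12$ and $s\in\{0,1\}$, we claim that
$$\max\{1,\ |s+b(\lambda-1)|\}\le|1+a(\lambda-1)|. \tag{4.2}$$
The right side is at least $a|\lambda|-(a-1)\ge1$, which also settles the case $\lambda=1$. Otherwise $\zeta=1/(\lambda-1)$ has real part at least $-\frac12$. Hence $b\le|\zeta+a|$, and
$$|\zeta+a|^2-|\zeta+b|^2=(a-b)(2\operatorname{Re}\zeta+a+b)\ge0.$$
This proves (4.2).

Put $\xi_i=|1+a_i(\lambda-1)|\,|e_i|$, so that $\xi\ne0$. Take moduli in (4.1), and apply Lemma 2.3 to the two-column matrices of real and imaginary parts. We obtain $[\xi]\le\sqrt2J[\xi]$, contradicting $\sqrt2\rho(J)<1$. ∎

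In the examples below, all blocks have the same size $\nu^2$ and the same absolute norm
$$\|x\|=\max_{1\le g\le\nu}\ \sum_{j=1}^\nu|x_{gj}|. \tag{4.3}$$
We call the coordinates with a given $g$ a *group*.

**Theorem 4.2.** *(i) Let $\mu_0>1/K_G$. There is $p_0$ such that, for every scheme on $p\ge p_0$ blocks, there exist $A\in\mathcal H$, $q$ and $x^{(0)}$ for which $\mu(A)<\mu_0$ and the sequence $z^{(m)}$ is periodic and nonconstant. The matrix has $\Omega=I$, and its block norm is (4.3).*

*(ii) If $\mu_0>1/\sqrt2$, one can arrange in addition that all off-diagonal blocks have rank at most $2$, that the solution is nondegenerate, and that such initial vectors exist arbitrarily close to $x_*$.*

**Proof.** We may assume $\mu_0<1$. Fix a scheme on $p\ge3$ blocks and a loop from Lemma 2.8 of depth $h=p-1$ and cost $c$. We shall realize the loop as a periodic orbit for a matrix with
$$\mu(A)^p\le3c. \tag{4.4}$$
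Fix $\epsilon>0$ with $(1+2\epsilon)^{p-1}\le3/2$.

*Step 1: the recurrence.* We take $A_{ii}=I-C_i$, with $C_i\ge0$ nilpotent and $C_1=0$. The only nonzero off-diagonal blocks will be $B_{i,i+1}$, for $i<p$, and $B_{p1}$. Thus $\Omega=I$, and $L_k$ vanishes outside block $(p,1)$. Define
$$\psi_i(\zeta)=\sum_k\frac{w_{ki}\alpha_k}{\alpha_k+\zeta}.$$
A sequence is an orbit of the method if, for all $m$ and $i$,
$$x_i^{(m+1)}-x_i^{(m)}=-2\omega\,\psi_i(A_{ii})F_i(x^{(m)}),\qquad B_{p1}x_1^{(m)}=0. \tag{4.5}$$
Indeed, for $i<p$ the first equation is (3.2). Since $A_{11}=I$, each $d_1^k$ is a scalar multiple of $x_1^{(m+1)}-x_1^{(m)}$. The second equation then gives $L_kd^k=0$, so the first equation is also (3.2) for $i=p$.

*Step 2: the response of a block.* If $x_i^{(m)}>0$, or if $i=1$, then $F_i(x^{(m)})=A_{ii}x_i^{(m)}-b^{(m)}$ up to a constant. Here $b^{(m)}$ is the input from the off-diagonal block in row $i$. For $b^{(m)}=\lambda^m\hat b$ with $\lambda$ near $1$, the resulting linear recurrence has the solution $\lambda^m\Phi_s(C_i)\hat b$, where
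$$s=\frac{\lambda-1}{2\omega},\qquad \Phi_s(\zeta)=\frac1{1-\zeta+s\,g(\zeta)}=\sum_{j\ge0}\phi_j(s)\zeta^j,\qquad g(\zeta)=\frac1{\psi_i(1-\zeta)}.$$
We suppress the dependence on $i$. The series is finite when evaluated at $C_i$. For block $1$, the response is multiplication by $(1+s/\psi_1(1))^{-1}$.

On the disk $|\zeta|\le R=1+\frac12\min_k\alpha_k$, the function $\psi_i(1-\zeta)$ has positive real part. So $g$ is analytic near this disk, and $g(1)=1$. By Rouché's theorem, for small $s$ the function $\Phi_s$ has exactly one pole in the disk. It is simple and lies at $\zeta_s=1+s+O(s^2)$. The residue theorem gives
$$\phi_j(s)=\frac{\zeta_s^{-j-1}}{1-s\,g'(\zeta_s)}+O(R^{-j}), \tag{4.6}$$
uniformly in $j$ and small $s$.

*Step 3: exact translations.* Let $\mathcal F\subset\mathbb Z^r\setminus\{0\}$ be a finite symmetric set containing all frequencies of the loop. A *multiplier* is a family $(m_{\mathbf k})_{\mathbf k\in\mathcal F}$ with $m_{-\mathbf k}=\overline{m_{\mathbf k}}$. Multipliers form a real Euclidean space and act on signals frequency by frequency. Translation by $t$ has the multiplier $(e^{\mathrm i\mathbf k\cdot t})_{\mathbf k}$.

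The convex hull $\mathcal C$ of the translation multipliers contains a ball of some radius $r_0>0$ about $0$. Indeed, every small multiplier is the average of the translations against the nonnegative density $1+\sum_{\mathbf k}m_{\mathbf k}e^{-\mathrm i\mathbf k\cdot t}$.

Put $\eta=\epsilon r_0/(2+\epsilon)$. Suppose that a finite set $\mathcal Y$ comes within $\eta$ of every translation multiplier. On unit vectors, the support functions then satisfy
$$(1+\epsilon)h_{\mathcal Y}\ge(1+\epsilon)(h_{\mathcal C}-\eta)\ge h_{\mathcal C}+\eta.$$
Hence $(1+\epsilon)\operatorname{conv}\mathcal Y$ contains every multiplier within $\eta$ of a translation.

Take $\mathbf d=(1,Q,\dots,Q^{r-1})$ with a large integer $Q$. Then $\mathbf k\cdot\mathbf d\ne0$ for $\mathbf k\in\mathcal F$, and the translations along the closed curve $\mathbb R\mathbf d$ come within $\eta/2$ of every translation multiplier. For a large integer $T$, put
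$$t_m=\frac{2\pi m}T\,\mathbf d,\qquad \lambda_{\mathbf k}=e^{2\pi\mathrm i\,\mathbf k\cdot\mathbf d/T},\qquad s_{\mathbf k}=\frac{\lambda_{\mathbf k}-1}{2\omega},\qquad \ell=\lfloor4\omega T\rfloor.$$
By (4.6), uniformly for $2\omega T\le j\le\ell$,
$$\phi_j(s_{\mathbf k})=\exp\Big(-\mathrm i\,\frac{\pi j}{\omega T}\,\mathbf k\cdot\mathbf d\Big)+O(1/T).$$
The numbers $\pi j/(\omega T)$ fill $[2\pi,4\pi]$ with mesh tending to zero. Thus, for large $T$ and in every block, each multiplier within $\eta$ of a translation has an exact representation
$$m_{\mathbf k}=\sum_{j=1}^{\ell}a_j\phi_j(s_{\mathbf k})\quad(\mathbf k\in\mathcal F),\qquad a_j\ge0,\qquad\sum_ja_j=1+\epsilon. \tag{4.7}$$
Fix $T$ so large that this also covers every translation multiplied by $(1+s_{\mathbf k}/\psi_1(1))_{\mathbf k}$, and that $|\mathbf k\cdot\mathbf d|<T$ on $\mathcal F$. Put $\Lambda=\max(\ell,1/\epsilon)$.

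*Step 4: the matrix.* Blocks $p,p-1,\dots,2$ realize the layers $f^1,f^2,\dots,f^h$, and block $1$ realizes (2.3). Each block has a *readout* $y$, a vector of linear functions of its coordinates, through which it feeds the next block in this cycle.

Consider a gate $\sum_i\mathcal S_i(Mf)_i$. Introduce one output coordinate and, for each row $i$ of $M$, a chain of $\ell$ coordinates. In $C$, give weight $1$ to the link from each chain coordinate to its successor. Give weight $\Lambda a_j$ to the link from the $j$th coordinate of chain $i$ to the output, where $(a_j)$ represents $\mathcal S_i$ as in (4.7). In block $2$, represent instead the product of $\mathcal S_i$ and $(1+s_{\mathbf k}/\psi_1(1))_{\mathbf k}$.

In $B$, feed $\Lambda^{-1}(My)_i$ into the first coordinate of chain $i$, where $y$ is the readout of the preceding block in the cycle. All chains of one gate form one group, and its output lies in a separate group. The readout of the block is the vector of its gate outputs.

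For block $1$, consider the expression (2.3) for one component of $f^0$. By Carathéodory's theorem, each $\Pi_i$ may be replaced by a finitely supported probability measure without changing its integral at any of the $T$ points $t_m$. For each row $i$ and each atom $b$, of mass $c_b$, introduce two coordinates. Feed them with $\pm c_b(My)_i$, where $y$ is the readout of block $2$. The coordinates belonging to one component of $f^0$ form one group. The readout of block $1$ is the vector of the sums of these coordinates, one sum for each group.

Finally, pad all blocks to $\nu$ groups of size $\nu$ with uncoupled coordinates, whose diagonal entries in $A$ are $1$.

*Step 5: the norms.* Every readout satisfies $\|y\|_\infty\le\|x\|$ in the norm (4.3). Hence $\|B_{12}\|\le2c$, and each other nonzero off-diagonal block has norm at most $1/\Lambda$.

Let $i\ge2$ and $\|x\|\le1$. On a chain, $A_{ii}^{-1}x$ consists of partial sums of $x$. Thus each chain group has $\ell_1$ norm at most $\ell$, and each output group has $\ell_1$ norm at most $1+\Lambda(1+\epsilon)$. Therefore $\|A_{ii}^{-1}\|\le(1+2\epsilon)\Lambda$. Since $J$ is cyclic and $A_{11}=I$,
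$$\mu(A)^p\le2c(1+2\epsilon)^{p-1}\le3c.$$
This is (4.4).

*Step 6: the orbit.* Give the paired coordinates of block $1$ the values
$$\pm c_b\big((Mf^h)_i(t_m)-b\big),$$
and give its padding coordinates the value $1$. The paired values cancel in the readout, so $B_{p1}x_1^{(m)}=0$. By (2.3), the readout of $(x_1^{(m)})^+$ is $f^0(t_m)$ plus a constant vector.

Define $x_p^{(m)},\dots,x_2^{(m)}$ successively. In each block, take the response from Step 2 to the oscillating part of its input, and add a constant large enough to make all coordinates positive. The entry of $C_i^j$ from the first coordinate of a chain to its output is $\Lambda a_j$. By (4.7), the readouts of blocks $p,\dots,3$ are therefore $f^1(t_m),\dots,f^{h-1}(t_m)$, up to constants.

Block $2$ gives $f^h(t_m)$ with each frequency multiplied by $1+s_{\mathbf k}/\psi_1(1)$. The response of block $1$ cancels this factor. So it returns exactly the oscillating part of the values prescribed above.

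The first equation of (4.5) now holds in every block up to a vector independent of $m$. Each $\psi_i(A_{ii})$ is invertible, since its only eigenvalue is $\psi_i(1)>0$. We can therefore choose $q$ to cancel these vectors. The result is an exact orbit with period $T$. The sequence $z^{(m)}$ is nonconstant, because a readout of $(x_1^{(m)})^+$ is $\cos(2\pi m\,\mathbf k\cdot\mathbf d/T)$ plus a constant, with $0<|\mathbf k\cdot\mathbf d|<T$.

*Step 7: conclusion.* For (i), choose $1/\mu_0<\kappa<K_G$ and use Lemma 2.8(i). By (4.4),
$$\mu(A)\le(24\,\kappa^{2-p})^{1/p}.$$
The right side is independent of the scheme and tends to $1/\kappa<\mu_0$.

For (ii), Lemma 2.8(ii) gives
$$\mu(A)\le(3\cdot2^{(1-p)/2})^{1/p},$$
and this bound tends to $1/\sqrt2$. Each off-diagonal block factors through a readout with two components, so it has rank at most $2$. No coordinate of the orbit vanishes or changes sign. Thus the orbit lies in one open orthant, on which $F$ and the iteration are affine.

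Averaging (4.5) over a period shows that the mean of the orbit is a zero of $F$. Hence it is $x_*$, and the solution is nondegenerate. For every $0<\delta\le1$, the sequence $x_*+\delta(x^{(m)}-x_*)$ is again a periodic orbit with nonconstant positive part. ∎

**Remark 4.1.** When $1/K_G<\mu_0<1/\sqrt2$ and the scheme is regular, the failure in Theorem 4.2(i) is nonlinear. The proof of Theorem 4.1(ii) shows that every affine piece of the iteration has spectral radius less than $1$, yet the method cycles.

Nor does the failure depend on measuring blocks over the reals. Passing to complex operator norms leaves $\|A_{ii}^{-1}\|$ unchanged, because $A_{ii}^{-1}\ge0$. By Lemma 2.3, it increases each $\|A_{ij}\|$ by a factor of at most $\sqrt2$. Since $\sqrt2/K_G<0.8$, our examples can be chosen to be block H-matrices in the complex norms as well.

**Remark 4.2.** Three of our restrictions can be explained by small examples. Let
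$$W=\begin{pmatrix}1&-t\\0&1\end{pmatrix},\qquad X=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad \delta>0,\quad t>1/\delta.$$

(a) *Absolute norms.* Take identity diagonal blocks and $A_{12}=A_{21}=\delta WXW^{-1}$. In the non-absolute norm $\|W^{-1}x\|_2$, the block Jacobi radius is $\delta$. But $A$ has the principal minor $1-\delta^2t^2<0$, so it is not a P-matrix.

(b) *The type (I) comparison matrix.* Take $A_{11}=A_{22}=W$ and $A_{12}=A_{21}=\delta WX$, with Euclidean norms. The type (II) radius, formed from $\|A_{ii}^{-1}A_{ij}\|$, is $\delta$, and the same minor is negative. Thus no positive bound on $\mu_2$ gives the unique solvability asserted in [15, Theorem 4.5].

(c) *The bound $\omega\le1$.* Take $l=1$, the single block $A=\left(\begin{smallmatrix}1&-s\\-s&1\end{smallmatrix}\right)$ with $0<s<1$, and $q>0$. Then $\mu(A)=0$. The iteration matrix at $x_*$ has the eigenvalue $1-2\omega\alpha_1/(\alpha_1+1-s)$, which is less than $-1$ if $\omega>1$ and $s$ is close to $1$.

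**Remark 4.3.** Table 1 collects the results. Sharpness is uniform in the number and size of the blocks. In our construction, $p_0$ grows as $\mu_0$ approaches the threshold, and the matrix depends on the scheme. For schemes that are not regular, Theorem 4.2 shows that the thresholds are at most $1/K_G$ and $1/\sqrt2$; we do not determine their exact values.

**Table 1.** Conditions on $\mu(A)$ for $A\in\mathcal H$. The convergence results concern regular schemes.

| Property | Additional assumption | Sufficient condition | Reference |
|---|---|---|---|
| Unique solvability | none | $\mu(A)<1$ | Lemma 2.2 |
| Global convergence | a common $\ell_s$ norm | $\mu(A)<1$ | Theorem 4.1(i) |
| Local convergence | nondegenerate solution | $\mu(A)<1/\sqrt2$ (sharp) | Theorems 4.1(ii), 4.2(ii) |
| Global convergence | off-diagonal blocks of rank $\le2$ | $\mu(A)<1/\sqrt2$ (sharp) | Theorems 4.1(i), 4.2(ii) |
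| Global convergence | none | $\mu(A)<1/K_G$ (sharp) | Theorems 4.1(i), 4.2(i) |
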